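\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\bb}{\bm{b}}
\newcommand{\Sig}{\bm{\Sigma}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Short Proofs of the Identifiability of\\ Switching Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regimes and latent states of a time-series model can be interpreted only if the data distribution determines them. Balsells-Rodas, Wang and Li proved that Markov Switching Models with analytic Gaussian transitions are identifiable up to permutations, and that the Switching Dynamical Systems built on them are identifiable up to affine transformations. We give short proofs of both theorems under the original assumptions. For the first, a limit along a generic ray shows that Gaussian transitions are linearly independent even when the coefficients depend continuously on the past. For the second, one change of variables identifies the prior, and whitening followed by the triangle inequality identifies the emission. We cite no identifiability result in the proofs, not even that of Gaussian mixtures. Beyond basic linear algebra and probability, we use only the fact that a non-zero analytic function vanishes on a null set.
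\end{abstract}

\section{Introduction}

Markov Switching Models (MSMs) describe a time series whose autoregressive dynamics are selected by a hidden discrete state \citep{hamilton}. A Switching Dynamical System (SDS) treats such a series as latent and observes it through a non-linear emission. Identifiability asks how much of this structure is fixed by the law of the observations.

\citet{bwl} answered the question with two theorems. Their Theorem~3.2 identifies an MSM with analytic Gaussian transitions, whatever the law of the switches. Their Theorem~3.5 identifies the prior and the emission of an SDS up to an affine map. Each proof has a difficult step. In the first, consecutive transitions share a variable, which is handled by an extremal argument over the ways in which transitions can coincide. The second adapts the preimage counting of \citet{kivva}, and imports from that work a rigidity lemma for maps that preserve a Gaussian mixture.

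In this work we prove both theorems without these steps.
\begin{itemize}
\item The MSM theorem follows from a one-paragraph lemma, applied once per time step (Section~\ref{sec:msm}; proof in Appendix~\ref{app:msm}).
\item The SDS theorem follows from a change of variables and the triangle inequality, with no use of the mixture structure (Section~\ref{sec:sds}; proof in Appendix~\ref{app:sds}).
\end{itemize}
The two proofs are independent of each other. Appendix~\ref{app:np}, which neither of them needs, recovers the non-parametric theorem of \citet{bwl} in a few more lines.

\section{Background}

\subsection{Markov Switching Models}

Let $\A$ be a set of labels. Each $a\in\A$ has an initial density and a transition density on $\R^m$,
\[
p_a(\z)=\N\big(\z;\bm\mu(a),\Sig_1(a)\big),\qquad
p_a(\z\mid\y)=\N\big(\z;\bm m(\y,a),\Sig(\y,a)\big),
\]
with positive definite covariances. The assumptions are those of \citet{bwl}.
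\begin{itemize}
\item[(a1)] If $a\ne a'$, then $(\bm\mu(a),\Sig_1(a))\ne(\bm\mu(a'),\Sig_1(a'))$, and there is some $\y$ for which $(\bm m(\y,a),\Sig(\y,a))\ne(\bm m(\y,a'),\Sig(\y,a'))$.
\item[(a2)] All the functions $\bm m(\cdot,a)$ and $\Sig(\cdot,a)$ are real analytic on $\R^m$.
\end{itemize}
A \emph{path} $a_{1:T}\in\A^T$ has the density
\[
p_{a_{1:T}}(\z_{1:T})=p_{a_1}(\z_1)\prod_{t=2}^T p_{a_t}(\z_t\mid\z_{t-1}).
\]
The family $\mathcal M^T_{NL}$ consists of the mixtures $p=\sum_{i=1}^{K^T}c_i\,p_{a^i_{1:T}}$, where $K<\infty$, the paths are distinct and the weights form a probability vector. A regime that is never visited cannot be counted, so a convention on zero weights is needed. We take $c_i>0$, as \citet{multilag} do explicitly, and treat zero weights at the end of Appendix~\ref{app:msm}.

By (a2), every $p\in\mathcal M^T_{NL}$ is positive and analytic on $\R^{mT}$. We rely on the following classical fact; see \citet[Proposition~0]{mityagin}.

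\begin{fact}\label{fact}
If a real analytic function on $\R^d$ is not identically zero, its zero set has Lebesgue measure zero.
\end{fact}

\subsection{Switching Dynamical Systems}\label{sec:back-sds}

An SDS draws $\z_{1:T}\sim p\in\mathcal M^T_{NL}$ and outputs
\[
\x_t=f(\z_t)+\bm\epsilon_t,
\]
where the $\bm\epsilon_t$ are i.i.d.\ centred Gaussian vectors, independent of $\z_{1:T}$. As in the original work, the noise law is known. The emission $f:\R^m\to\R^n$ is \emph{piece-wise affine}: there are disjoint non-empty open convex sets, called \emph{pieces}, which cover almost all of $\R^m$ and on each of which $f$ is affine, and every bounded set meets only finitely many pieces. This includes all (Leaky) ReLU networks and does not require continuity.

Calligraphic letters denote \emph{factored} maps, which act at each time step separately. Thus $\F(\z_{1:T})=(f(\z_1),\dots,f(\z_T))$, and $\F'$, $\Hh$ are built from $f'$, $h$ in the same way. We write $\F_\#p$ for the law of $\F(\z_{1:T})$.

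\begin{definition}[\citealp{bwl}]\label{def:wi}
Let $M_f=\{\x:|f^{-1}(\{\x\})|>1\}$. The map $f$ is \emph{weakly injective} if (i) some ball in $\R^n$ avoids $M_f$, and (ii) $M_f$ is null for the Lebesgue measure on $f(\R^m)$.
\end{definition}

We use only (ii). The measure there is $d$-dimensional volume (Hausdorff measure), where $d$ is the largest dimension of the image of a piece. Every injective map is weakly injective.

\section{Identifiability Theory for MSMs \& SDSs}

\subsection{Identifiable Markov Switching Models}\label{sec:msm}

\begin{definition}\label{def:msm}
The family $\mathcal M^T_{NL}$ is \emph{identifiable up to permutations} if two members $\sum_{i=1}^{K^T}c_i\,p_{a^i_{1:T}}$ and $\sum_{j=1}^{\hat K^T}\hat c_j\,p_{\hat a^j_{1:T}}$ are equal exactly when $K=\hat K$ and every $i$ has a partner $j$ such that:
\begin{enumerate}
\item $c_i=\hat c_j$;
\item $a^i_{t}=a^i_{t'}$ implies $\hat a^j_{t}=\hat a^j_{t'}$, for $t,t'\ge2$;
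\item $a^i_t$ and $\hat a^j_t$ have the same transition density, for $t\ge2$;
\item $a^i_1$ and $\hat a^j_1$ have the same initial density.
\end{enumerate}
\end{definition}

\begin{theorem}[{\citealp[Theorem~3.2]{bwl}}]\label{thm:msm}
Under (a1) and (a2), the path densities $p_{a_{1:T}}$, $a_{1:T}\in\A^T$, are linearly independent for every $T\ge1$, and $\mathcal M^T_{NL}$ is identifiable up to permutations.
\end{theorem}

The proof in Appendix~\ref{app:msm} has two steps.
\begin{itemize}
\item[(1)] If $\sum_a w_a(\y)\,p_a(\z\mid\y)\equiv0$ with continuous $w_a$, then all $w_a$ vanish. Otherwise a single term would dominate as $\z$ moves to infinity along a generic ray.
\item[(2)] A linear relation among paths has this form once it is grouped by the last label. Each $w_a$ is then a relation among shorter paths.
\end{itemize}
The shared variable causes no trouble because step (1) lets the coefficients depend on it.

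\paragraph{Remark.} The dimension of $\y$ plays no role. Taking $\y=\z_{T-M:T-1}$ and starting the induction at $T=M$ proves the version with $M$ lags \citep[Theorem~8]{multilag}.

\subsection{Identifiable Switching Dynamical Systems}\label{sec:sds}

Identifiability is relative to a family of emissions. As in the original proof, both of the models being compared therefore satisfy the hypotheses.

\begin{theorem}[{\citealp[Theorem~3.5]{bwl}}]\label{thm:sds}
Let $(p,f)$ and $(p',f')$ be SDSs that satisfy (a1) and (a2) and give $\x_{1:T}$ the same law.
\begin{itemize}
\item[(i)] If $f$ and $f'$ are weakly injective, there is an invertible affine $h:\R^m\to\R^m$ with $p=\Hh_\#p'$.
\item[(ii)] If $f$ and $f'$ are continuous and injective, there is such an $h$ that also satisfies $f'=f\circ h$.
\end{itemize}
\end{theorem}

The proof in Appendix~\ref{app:sds} also has two steps.
\begin{itemize}
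\item[(1)] Where the images of two non-degenerate pieces overlap, $f'=f\circ h$ with $h$ affine. The change-of-variables identity between $p$ and $p'$ holds there, and hence everywhere by analyticity.
\item[(2)] After whitening, all these local maps $h$ are orthogonal. So neither $f^{-1}\circ f'$ nor its inverse increases distances, and it is an isometry.
\end{itemize}

\paragraph{Remark.} The two theorems together determine the latent dynamics. If $h(\z)=A\z+\bb$, then $\Hh_\#p'$ is an MSM with transition moments
\[
A\,\bm m'\big(h^{-1}(\y),a\big)+\bb\qquad\text{and}\qquad A\,\Sig'\big(h^{-1}(\y),a\big)A^\top .
\]
The proof of Theorem~\ref{thm:msm} does not need the initial and transition densities to share a label set. It thus applies to all Gaussians and all analytic Gaussian transitions, each labelled by itself. Hence the displayed moments agree with those of $p$, up to a permutation of the regimes in use at times $t\ge2$.

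\subsection{On the Steps That Are Removed}

The numbered statements in this list are those of \citet{bwl}.
\begin{itemize}
\item \emph{MSMs.} The original route runs through statements B.1--B.8 and cites the linear independence of Gaussians. Its core, Lemma~B.3, partitions the labels according to which transitions agree at $\y$, minimises the smallest block over $\y$, and proves that this block is locally constant. We look only at points where no two transitions agree. The same generic choice supplies the ray, so the independence of Gaussians is proved along the way.
\item \emph{The SDS prior.} Statements C.2 and D.5--D.8 use closure of MSMs under affine maps, generic points of the emission, and a count of preimages by integrating analytic continuations. We delete the null set given by Definition~\ref{def:wi} and change variables once.
\item \emph{The SDS emission.} Theorem~D.10 rests on Lemma~D.9, the rigidity result quoted from \citet{kivva}. We use only the mean and covariance of $\z_1$.
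\end{itemize}

\section{Related Work}

The link between linear independence and identifiability of finite mixtures is due to \citet{yakowitz}. Isolating one component by its asymptotic growth goes back to \citet{teicher63}, and reducing multivariate Gaussians to a generic line is also classical. Removing one coordinate at a time is familiar from mixtures of product measures \citep{teicher67}. From \citet{bwl} we keep the view of an MSM as a mixture over paths, the induction on $T$, and the observation that distinct analytic transitions agree only on a null set. Their approach was extended to several lags by \citet{multilag} and to exponential families by \citet{hulsman}.

The argument closest to our Lemma~\ref{lem:ray} is that of \citet[Theorem~3.2]{recurrent}, who allow the switches to depend on the continuous state and take constant diagonal covariances. They fix a generic history, invoke the identifiability of Gaussian mixtures to obtain a permutation for that history, and then show that the permutation is constant. The switching law is recovered in a further step, under stickiness and separation assumptions. In our setting, subtracting the two models first leaves no permutations to reconcile, and one induction recovers both the transitions and the switching law.

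For emissions, the idea of comparing two models on one affine piece and continuing analytically is due to \citet{kivva}, and Lemma~\ref{lem:cell} is a direct form of it. Their own notion of weak injectivity is weaker than Definition~\ref{def:wi}, which is why they count preimages; we do not reprove that variant. Removing known noise by characteristic functions follows \citet{khemakhem}. Recent work treats degenerate Gaussian mixtures \citep{xu}, and replaces continuity and injectivity by symmetry-breaking conditions \citep{wu}. Whitening to reduce a linear ambiguity to an orthogonal one is standard in independent component analysis \citep{comon}, and it is well known that a continuous piece-wise isometry cannot increase distances. We know of no earlier proof that combines these two facts to identify an emission.

\section{Conclusion}

The identifiability of MSMs comes from the linear independence of Gaussian transitions over continuous functions of the past. The affine identifiability of SDSs needs neither regimes nor Gaussianity: our proof holds for any positive analytic prior density, provided in part (ii) that $\z_1$ has a finite second moment. It can therefore be reused unchanged for other analytic sequential priors.

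\begin{thebibliography}{99}\small

\bibitem[Balsells-Rodas et~al.(2024)]{bwl}
C.~Balsells-Rodas, Y.~Wang and Y.~Li. On the identifiability of switching dynamical systems. \emph{ICML}, 2024. arXiv:2305.15925.

\bibitem[Balsells-Rodas et~al.(2026a)]{multilag}
C.~Balsells-Rodas, T.~Matsui, P.~A.~M. Mediano, Y.~Wang and Y.~Li. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325, 2026.

\bibitem[Balsells-Rodas et~al.(2026b)]{recurrent}
C.~Balsells-Rodas, Z.~Xiang, X.~Sumba and Y.~Li. End-to-end identifiable recurrent switching dynamical systems. arXiv:2605.06315, 2026.

\bibitem[Comon(1994)]{comon}
P.~Comon. Independent component analysis, a new concept? \emph{Signal Processing}, 36:287--314, 1994.

\bibitem[Hamilton(1989)]{hamilton}
J.~D. Hamilton. A new approach to the economic analysis of nonstationary time series and the business cycle. \emph{Econometrica}, 57:357--384, 1989.

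\bibitem[Hulsman et~al.(2026)]{hulsman}
R.~Hulsman, C.~Balsells-Rodas and S.~Magliacane. Identifiable Markov switching models with instantaneous effects and exponential families. \emph{ICML}, 2026. arXiv:2606.02231.

\bibitem[Khemakhem et~al.(2020)]{khemakhem}
I.~Khemakhem, D.~P. Kingma, R.~P. Monti and A.~Hyv\"arinen. Variational autoencoders and nonlinear ICA: a unifying framework. \emph{AISTATS}, 2020.

\bibitem[Kivva et~al.(2022)]{kivva}
B.~Kivva, G.~Rajendran, P.~Ravikumar and B.~Aragam. Identifiability of deep generative models without auxiliary information. \emph{NeurIPS}, 2022. arXiv:2206.10044.

\bibitem[Mityagin(2015)]{mityagin}
B.~Mityagin. The zero set of a real analytic function. arXiv:1512.07276, 2015.

\bibitem[Teicher(1963)]{teicher63}
H.~Teicher. Identifiability of finite mixtures. \emph{Ann. Math. Statist.}, 34:1265--1269, 1963.

\bibitem[Teicher(1967)]{teicher67}
H.~Teicher. Identifiability of mixtures of product measures. \emph{Ann. Math. Statist.}, 38:1300--1302, 1967.

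\bibitem[Wu(2026)]{wu}
P.~Wu. Beyond ICA: identifiability by symmetry breaking. arXiv:2607.23182, 2026.

\bibitem[Xu et~al.(2026)]{xu}
D.~Xu, S.~Lachapelle and S.~Magliacane. Identifiability of potentially degenerate Gaussian mixture models with piecewise affine mixing. \emph{AISTATS}, PMLR 300:1252--1260, 2026.

\bibitem[Yakowitz and Spragins(1968)]{yakowitz}
S.~J. Yakowitz and J.~D. Spragins. On the identifiability of finite mixtures. \emph{Ann. Math. Statist.}, 39:209--214, 1968.

\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:msm}}\label{app:msm}

\subsection{Linear independence with continuous coefficients}

\begin{lemma}\label{lem:ray}
Let $p_a(\z\mid\y)=\N(\z;\bm m_a(\y),\Sig_a(\y))$, where the $(\bm m_a,\Sig_a)$ are finitely many distinct analytic functions of $\y\in\R^d$. If $w_a:\R^d\to\R$ are continuous and
\begin{equation}\label{eq:rel}
\sum_a w_a(\y)\,p_a(\z\mid\y)=0\qquad\text{for all }\y,\z,
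\end{equation}
then every $w_a$ is identically zero.
\end{lemma}

\begin{proof}
Write $p_a(\z\mid\y)=p_a(\bm0\mid\y)\,e^{q_a(\y,\z)}$, where
\[
q_a(\y,\z)=\bm m_a(\y)^\top\Sig_a(\y)^{-1}\z-\tfrac12\,\z^\top\Sig_a(\y)^{-1}\z .
\]
The functions $q_a$ are analytic, and they are distinct because $q_a$ determines $\Sig_a$ and $\bm m_a$. By Fact~\ref{fact}, they take pairwise distinct values at almost every point $(\y,\vv)$. Fix such a point and put $\z=r\vv$. For $a\ne a'$, the difference $q_a(\y,r\vv)-q_{a'}(\y,r\vv)$ is a polynomial in $r$ that vanishes at $0$ but not at $1$, so it tends to $+\infty$ or $-\infty$ as $r\to\infty$. Suppose that some labels have $w_a(\y)\ne0$, and let $a$ be the one among them whose exponent is eventually largest. Dividing \eqref{eq:rel} by $e^{q_a(\y,r\vv)}$ and letting $r\to\infty$ gives $w_a(\y)\,p_a(\bm0\mid\y)=0$, a contradiction. So all $w_a$ vanish on a dense set of points $\y$, and by continuity everywhere.
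\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of Theorem~\ref{thm:msm}]
Let $\gamma:\A^T\to\R$ have finite support, and suppose that $\sum\gamma(a_{1:T})\,p_{a_{1:T}}\equiv0$. We show that $\gamma=0$ by induction on $T$. For $T=1$, this is Lemma~\ref{lem:ray} with moments and coefficients that do not depend on $\y$. For $T\ge2$, group the terms by their last label:
\begin{equation}\label{eq:group}
\sum_a w_a(\z_{1:T-1})\,p_a(\z_T\mid\z_{T-1})=0,
\qquad\text{where }
w_a=\sum_{a_{1:T-1}}\gamma(a_{1:T-1},a)\,p_{a_{1:T-1}} .
\end{equation}
For each fixed $\z_{1:T-2}$, apply Lemma~\ref{lem:ray} with $\y=\z_{T-1}$. This gives $w_a\equiv0$, and the induction hypothesis gives $\gamma(\cdot,a)=0$ for every $a$.

Now apply this to the difference of two equal mixtures. Every path has the same weight in both, where an absent path has weight zero. The two lists of paths therefore coincide up to order. So $K^T=\hat K^T$, and every $i$ has a $j$ with $a^i_{1:T}=\hat a^j_{1:T}$ and $c_i=\hat c_j$. This gives all four requirements of Definition~\ref{def:msm}. Conversely, by (a1), those requirements and $K=\hat K$ say that the two sums have the same terms.
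\end{proof}

\paragraph{Zero weights.} If some $c_i$ may vanish, the proof still identifies the weight of every path. Suppose the model lists all $K^T$ paths over $K$ regimes, and each regime is visited with positive probability. Then the regimes are exactly the labels that occur in paths of positive weight. They are therefore identified, and Definition~\ref{def:msm} holds in full. This covers switching chains with forbidden transitions.

\section{Proof of Theorem \ref{thm:sds}}\label{app:sds}

\subsection{Preliminaries}

The characteristic function of $\x_{1:T}$ is that of $\F(\z_{1:T})$ times a known Gaussian factor with no zeros. Cancelling this factor gives
\begin{equation}\label{eq:same}
\F_\#p=\F'_\#p' .
\end{equation}

Both emissions are weakly injective throughout. Call a piece \emph{regular} if the emission is injective on it. Any other piece of $f$ is open and has an affine rule with a non-trivial kernel, so its image lies in $M_f$. A piece whose image has the largest dimension $d$ must then be regular, because that image has positive $d$-dimensional volume. Hence $d=m$, a regular piece exists, and $M_f$ has zero $m$-dimensional volume. The same holds for $f'$. In particular,
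\begin{equation}\label{eq:null}
f'(\z)\notin M_f\cup M_{f'}\quad\text{for almost every $\z$ in each regular piece of $f'$.}
\end{equation}

Given regular pieces $D$ of $f$ and $D'$ of $f'$, consider the convex set
\[
C=\{\z\in D':f'(\z)\in f(D)\}.
\]
We call $C$ a \emph{cell} if it has positive measure.

\subsection{Proof of part (i)}

Since $f'$ has a regular piece, part (i) follows from the next lemma.

\begin{lemma}\label{lem:cell}
The cells cover almost all of each regular piece of $f'$. For each cell $C$ there is an invertible affine map $h$ such that
\[
h(C)\subseteq D,\qquad f'=f\circ h\ \text{ on }C,\qquad p=\Hh_\#p'.
\]
\end{lemma}

\begin{proof}
Under $p$, the point $f(\z_1)$ almost surely lies in the image of one of the countably many pieces of $f$. By \eqref{eq:same} and $p'>0$, so does $f'(\z)$ for almost every $\z$. Non-regular pieces of $f$ are mapped into $M_f$, so the first claim follows from \eqref{eq:null}.

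Fix a cell $C$, and let $\alpha,\alpha':\R^m\to\R^n$ be the injective affine maps that extend $f|_D$ and $f'|_{D'}$. We have $\alpha'(C)\subseteq\alpha(\R^m)$, and $C$ lies in no hyperplane, so $\alpha'(\R^m)\subseteq\alpha(\R^m)$. Thus $h=\alpha^{-1}\circ\alpha'$ is an injective, hence invertible, affine map of $\R^m$. By construction $h(C)\subseteq D$ and $f'=f\circ h$ on $C$.

By \eqref{eq:null}, there is a Borel set $E\subseteq C$ of positive measure on which $f'$ avoids $M_f\cup M_{f'}$. For $\z\in E$, the only preimage of $f'(\z)$ under $f'$ is $\z$, and the only one under $f$ is $h(\z)$. So for every Borel $B\subseteq E^T$, the Borel set $\F'(B)$ has preimage $B$ under $\F'$ and preimage $\Hh(B)$ under $\F$. Evaluating \eqref{eq:same} on this set gives
\[
\int_B p'=\int_{\Hh(B)}p=\int_B|\det\Hh|\;p\circ\Hh ,
\]
where $\det\Hh$ is the determinant of the linear part. The analytic function $p'-|\det\Hh|\,p\circ\Hh$ therefore vanishes almost everywhere on $E^T$. By Fact~\ref{fact} it vanishes identically, which says that $p=\Hh_\#p'$.
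\end{proof}

\subsection{Proof of part (ii)}

\begin{proof}
An invertible affine change of latent coordinates in either model, the same at all times, affects neither the hypotheses nor the conclusion. The covariance of $\z_1$ is finite and non-singular, so we may assume that $\z_1$ has mean $\bm0$ and covariance $I$ in both models. The map $h(\z)=A\z+\bb$ of any cell carries one law of $\z_1$ to the other. Hence $\bb=\bm0$ and $AA^\top=I$: every such $h$ is orthogonal.

If a cell meets a ball centred at $\bm0$, then both of its pieces $D'$ and $D$ meet that ball, because $h$ preserves norms. So each ball meets only finitely many cells, and the union of their closures is closed. All pieces are now regular, so this union has full measure by Lemma~\ref{lem:cell}, and it is therefore all of $\R^m$. By continuity, $f'=f\circ h$ holds on the closure of each cell. Thus $g=f^{-1}\circ f'$ is defined everywhere and agrees with an orthogonal map on each closed cell.

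Any segment $[\uu,\vv]$ splits into finitely many subsegments, each within one closed cell, since the cells are convex. The map $g$ preserves their lengths, so the triangle inequality gives
\[
\|g(\uu)-g(\vv)\|\le\|\uu-\vv\| .
\]
Exchanging the two models gives the same bound for $g^{-1}=(f')^{-1}\circ f$. Hence $g$ is an isometry of Euclidean space, and so it is affine. It agrees on a cell with the map $h$ of that cell, so $g=h$ everywhere. This proves $f'=f\circ h$, and Lemma~\ref{lem:cell} gives $p=\Hh_\#p'$.
\end{proof}

\section{Linear independence in the non-parametric case}\label{app:np}

\citet{bwl} reach their MSM theorem through a statement about general densities, their Theorem~B.4. The induction of Appendix~\ref{app:msm} proves this too. We keep their names for the hypotheses that we need. Here $\mathcal Y$, $\mathcal Y'$ and $\mathcal Z$ denote subsets of $\R^m$ of positive measure, and the densities need not be Gaussian.

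\begin{proposition}
Assume that:
\begin{itemize}
\item[(b3)] the initial densities are linearly independent on every $\mathcal Z$;
\item[(b4)] for some $\mathcal Y$, the functions $p_a(\z\mid\y)$ are linearly independent on every $\mathcal Z\times\mathcal Y'$ with $\mathcal Y'\subseteq\mathcal Y$;
\item[(b5)] for each $\y$, the distinct functions among the $p_a(\cdot\mid\y)$ are linearly independent on every $\mathcal Z$;
\item[(b6)] each $p_a(\z\mid\y)$ is continuous in $\y$.
\end{itemize}
Then the path densities are linearly independent on $\R^{m(T-1)}\times\mathcal Z$, for every $T$ and every $\mathcal Z$.
\end{proposition}

\begin{proof}
We may assume that $\A$ is finite. For $a\ne a'$, the set $\{\y:p_a(\cdot\mid\y)=p_{a'}(\cdot\mid\y)\}$ is closed by (b6), and it meets $\mathcal Y$ in a null set by (b4). Removing these sets from $\mathcal Y$ leaves a set $U$ of positive measure. We prove independence on $U^{T-1}\times\mathcal Z$ by induction. The case $T=1$ is (b3). For $T\ge2$, write a relation as in \eqref{eq:group}. By (b5), each $w_a$ vanishes on $U^{T-1}$, and the induction hypothesis with $\mathcal Z=U$ gives $\gamma=0$.
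\end{proof}

\end{document}
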